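# Uniform tightness and rates of steady-state approximation for multiclass many-server queues with heavy-tailed renewal arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multiclass $GI/M/n+M$ queues in the modified Halfin–Whitt regime, with positive safety staffing and nonnegative abandonment rates. If the interarrival tails are $O(t^{-\alpha})$, $1<\alpha<2$, then the scaled stationary distributions are tight, and the scaled queue lengths have an exponential moment, uniformly over all work-conserving policies. This settles, for positive safety staffing, a problem of Arapostathis, Hmedi, Pang and Sandrić.

Suppose in addition that the interarrival densities are $ct^{-1-\alpha}(1+O(1/t))$ at infinity. Then under every non-anticipative work-conserving policy, any stationary distribution, scaled and spread over lattice cells, lies within
$$O\bigl(n^{-\kappa/\alpha}\bigr),\qquad \kappa=(\alpha-1)^2\wedge(2-\alpha),$$
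of the invariant measure of a stable-driven SDE under the induced Markov control. The metric dominates the Wasserstein and total variation distances, and the control need not be continuous. The order is exact for every such policy when $\alpha\le(1+\sqrt5)/2$. For larger $\alpha$ it is exact under a nondegeneracy condition which Pareto and Lomax laws satisfy. We also show that the SDE is exponentially ergodic, uniformly over all Borel Markov controls, and that optimal convex queueing costs of polynomial growth converge at least at the above rate.

## 1 Introduction

When interarrival times have tail index $\alpha\in(1,2)$, a critically loaded queue with $n$ servers fluctuates on the scale $n^{1/\alpha}$. Over finite horizons it is approximated by a stochastic differential equation (SDE) with $\alpha$-stable noise [15]. With several classes, the scheduling policy enters the drift as a control. The ergodicity of these equations was studied in [3] for constant controls, and by Arapostathis, Hmedi, Pang and Sandrić [2] for Markov controls with locally Lipschitz drift. Those results do not show that the invariant measures describe the steady state of the queue. Even tightness of the scaled stationary distributions is posed in [2, Section 6] as an open problem.

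For Poisson arrivals, tightness under all work-conserving policies is due to Gamarnik and Stolyar [8]; see also [1]. For heavy-tailed renewal arrivals, the available results concern one class served in order of arrival. Hurvich and Reed [12] found the limiting stationary waiting time for deterministic service. Goldberg and Li [9] proved tightness of the queue length, with an exponential bound on its limit points. Recently, Jin, Pang, Pei and Xu [14] obtained Wasserstein rates for a single-class Markovian queue with heavy-tailed *batches* and a positive abandonment rate. They point out that the approximation by the SDE has not been established for renewal arrivals.

In this paper we treat renewal arrivals, any number of classes and all work-conserving policies. Service and patience times are exponential, and the safety staffing is positive. Theorem 1 gives uniform tightness, assuming only an upper bound on the interarrival tails. For Pareto-like interarrival densities and non-anticipative policies, Theorem 4 bounds the steady-state approximation error by $Cn^{-\kappa/\alpha}$, with one constant for all policies. Theorem 5 gives a matching lower bound, under an explicit nondegeneracy condition when $\alpha$ exceeds the golden ratio. To our knowledge, Theorems 4 and 5 are new even for the $GI/M/n$ queue.

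The noise is taken to be symmetric in [2], and without abandonment this leads to polynomial ergodicity. A long gap in a renewal process, however, can only produce a shortage of customers, so its stable limit has only negative jumps [16, Section 6.3]. For this noise the SDE is exponentially ergodic, uniformly over all Borel controls (Theorem 2).

The two exponents in $\kappa$ have different origins. The exponent $2-\alpha$ is the second-order correction in the stable limit theorem [17]. The exponent $(\alpha-1)^2$ comes from gaps long enough to drain a positive fraction of the servers. The two coincide at the golden ratio.

Our tightness proof is a pathwise form of the comparison with infinite-server systems in [8], combined with a truncation of long gaps. For the rate we use the Poisson equation of the limit, as in [10, 4]. Under a discontinuous control its solution has only $\alpha$ derivatives, and a Taylor expansion then gives an error of order one. We therefore decompose the solution into spatial scales, and show that the error at each small scale nearly cancels against the stationary distribution. The cancellation comes from a comparison with an uncontrolled process over a short window, an idea used in [6] to construct densities for SDEs.

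### 1.1 Organization of the paper

Section 2 describes the queue and the SDE. Section 3 proves tightness, and Section 4 treats the ergodicity and the Poisson equation of the SDE. Section 5 contains the main estimate. The upper and lower bounds, and the application to scheduling, are in Section 6.

### 1.2 Notation

We write $e$ for the vector of ones, $e_i$ for the unit vectors, and $x^+$ for the coordinatewise positive part of $x\in\mathbb R^m$. The Euclidean and $\ell^1$ norms are $|x|$ and $\|x\|_1$. For a signed measure $\pi$, let $\pi(h)=\int h\,d\pi$ and $\|\pi\|_V=\sup_{|h|\le V}|\pi(h)|$.

Fix $\alpha\in(1,2)$ and $p\in(1,\alpha)$. With $\mu_i$ denoting the service rates, put $\mu_*=\min_i\mu_i$ and
$$W_\theta(x)=\exp\Bigl(\theta\sum_i x_i^+/\mu_i\Bigr),\qquad V_\theta(x)=W_\theta(x)+|x|^p .$$
The function $W_\theta$ is nondecreasing in each coordinate, and $W_\theta(x+y)\le W_\theta(x)W_\theta(y)$.

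Let $\mathcal H_\theta$ be the set of Borel functions satisfying $|h(x)-h(y)|\le W_\theta(x)$ whenever $|x-y|\le1$, and define
$$d_\theta(\pi,\pi')=\sup_{h\in\mathcal H_\theta}|\pi(h)-\pi'(h)| .$$
The set $\mathcal H_\theta$ contains all $1$-Lipschitz functions, all indicators, and a fixed multiple of every $h$ with $|h|\le W_\theta$.

Positive constants $c,C$ may depend on the model data and on $p,\theta$, but never on $n$, the policy or the control. Throughout, $n$ is larger than such a constant.

## 2 The model

There are $m\ge1$ classes and $n$ servers. Class $i$ customers are served at exponential rate $\mu_i>0$, and abandon at rate $\gamma_i\ge0$ while waiting. Let $M=\operatorname{diag}(\mu_i)$ and $\Gamma=\operatorname{diag}(\gamma_i)$. We use the following hypotheses.

**(A1)** The arrival rates are $\lambda_i^n=n\lambda_i+\ell_in^{1/\alpha}$. The numbers $\rho_i=\lambda_i/\mu_i$ are positive and sum to one, and the safety staffing $\beta=-\sum_i\ell_i/\mu_i$ is positive.

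**(A2)** The arrival processes $A_i$ are independent stationary renewal processes on $\mathbb R$. Their gaps are distributed as $T_i/\lambda_i^n$, where $T_i>0$, $\mathbb ET_i=1$ and $\mathbb P(T_i>t)\le Ct^{-\alpha}$.

**(A3)** On some half-line, the law $F_i$ of $T_i$ has a density $c_it^{-1-\alpha}(1+O(1/t))$, with $c_i>0$.

Hypothesis (A3) covers the Pareto, Lomax, Fréchet and log-logistic laws. It is not used in Section 3.

Let $\mathsf a_i(t)$ be the time since the last class $i$ arrival, and $\mathsf r_i(t)$ the time until the next one. Then
$$\mathbb P(\mathsf a_i>t)=\mathbb P(\mathsf r_i>t)\le C(1+nt)^{1-\alpha},\qquad n\,\mathbb E(\mathsf a_i\wedge t)=n\,\mathbb E(\mathsf r_i\wedge t)\le C(nt)^{2-\alpha}. \tag{2.1}$$
Let $X_i$, $Z_i$ and $Q_i=X_i-Z_i$ count the class $i$ customers in the system, in service and in queue.

**Definition 1.** A *stationary regime* is a version of the queue on $\mathbb R$ which is jointly stationary with $A$ and is adapted, together with $\mathsf a$ and $\mathsf r$, to a filtration $(\mathcal F_t)$. It must satisfy two conditions.

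1. It is work-conserving: $\langle e,Z\rangle=\langle e,X\rangle\wedge n$.
2. Relative to $\mathcal F_t\vee\sigma(A)$, class $i$ service completions and abandonments have intensities $\mu_iZ_i$ and $\gamma_iQ_i$, and no two departures coincide.

The regime is *non-anticipative* if, given $\mathcal F_t$, the arrivals after $t$ are independent renewal processes with delays $\mathsf r_i(t)$ and the gap laws in (A2).

Thus the policy may be preemptive or not, and may depend on the whole history. Put
$$\varepsilon=n^{-1/\alpha},\qquad \hat X=\varepsilon(X-n\rho),\qquad \hat Q=\varepsilon Q,\qquad \kappa=(\alpha-1)^2\wedge(2-\alpha).$$
We often use the elementary relations
$$(\varepsilon n)^{1-\alpha}=\varepsilon n^{2-\alpha}=\varepsilon^{(\alpha-1)^2},\qquad \kappa\le1-1/\alpha<\alpha-1. \tag{2.2}$$
We have $\langle e,\hat Q\rangle=\langle e,\hat X\rangle^+$, and the scaled net input rate is
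$$B:=\varepsilon(\lambda^n-MZ-\Gamma Q)=\ell-M\hat X+(M-\Gamma)\hat Q .$$
A missing time argument means time $0$.

The *cell* of $x$ is $x+\varepsilon[-\frac12,\frac12)^m$, and $\bar g(x)$ denotes the average of a function $g$ over this cell. Let $\tilde X$ be obtained by moving $\hat X$ to an independently chosen uniform point of its cell. We denote the law of $\tilde X$ by $\pi^n$.

A *control* is a Borel map $v$ from $\mathbb R^m$ to the simplex $\{u\ge0:\langle e,u\rangle=1\}$. Set
$$q_v(x)=\langle e,x\rangle^+v(x),\qquad b_0(x)=\ell-Mx,\qquad b_v=b_0+(M-\Gamma)q_v .$$
The limiting SDE is
$$d\mathsf X_t=b_v(\mathsf X_t)\,dt+dL_t, \tag{2.3}$$
where $L$ has independent, centered, spectrally negative $\alpha$-stable coordinates. The generator of $L$ is $\mathfrak I=\sum_i\mathfrak I_i$, with
$$\mathfrak I_if(x)=\lambda_ic_i\int_0^\infty\bigl(f(x-ye_i)-f(x)+y\,\partial_if(x)\bigr)\frac{dy}{y^{1+\alpha}} .$$

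## 3 Uniform tightness

**Theorem 1.** *Assume (A1) and (A2), and let $\mathcal G=\sigma(\mathsf a(0),\mathsf r(0))$. There exists $\theta_0>0$ such that every stationary regime satisfies*
$$\mathbb E\Bigl[\sup_{|t|\le1}W_{\theta_0}(\hat X(t))\Bigm|\mathcal G\Bigr]\le C,\qquad \mathbb E\bigl[|\hat X|^p\bigm|\mathcal G\bigr]^{1/p}\le C\Bigl(1+\varepsilon n\sum_i(\mathsf a_i\wedge1)\Bigr). \tag{3.1}$$
*Consequently $\mathbb EV_{\theta_0}(\hat X)\le C$. In particular, the laws of $(\hat X,\hat Q)$ are tight, uniformly in $n$ and in the policy.*

*Proof.* **Step 1: truncation.** For $K\ge1$, let $J_i(t)=\mathbf 1\{\varepsilon\lambda_i^n\mathsf a_i(t)>K\}$. Let $\mathsf M_i$ be the compensated service completion process and $R_i$ the abandonment process of class $i$. Define $\xi_i$ on $\mathbb R$ by $\xi_i(0)=0$ and
$$d\xi_i=\varepsilon\,dA_i-\varepsilon\lambda_i^n(1-J_i)\,dt-\varepsilon\,d\mathsf M_i .$$
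Then
$$d\hat X_i=(\ell_i-\mu_i\hat X_i+\mu_i\hat Q_i)\,dt+d\xi_i-\varepsilon\lambda_i^nJ_i\,dt-\varepsilon\,dR_i. \tag{3.2}$$
We claim that for each $\delta\in(0,1]$ one can choose $K$ so that
$$\Xi:=\max_i\sup_{t\in\mathbb R}\bigl(|\xi_i(t)|-2\delta|t|\bigr)\quad\text{satisfies}\quad\mathbb P(\Xi>x\mid\mathcal G)\le Ce^{-cx}. \tag{3.3}$$

Given $\mathcal G$, the complete gaps on either side of $0$ are independent copies $T_{i,j}/\lambda_i^n$ of $T_i/\lambda_i^n$. Work on one side, and let $\mathsf w_k=\sum_{j\le k}(\varepsilon-\varepsilon T_{i,j}\wedge K)$. Suppose that exactly $k$ complete gaps lie between $0$ and $t$. Then the first two terms of $\xi_i(t)$ have a sum of modulus at most $|\mathsf w_k|+2K+1$. Moreover $\varepsilon\lambda_i^n|t|\ge\varepsilon k-\mathsf w_k$. Hence this modulus, minus $\delta|t|$, is at most
$$2K+1+\sup_k\bigl(2|\mathsf w_k|-\delta k/\lambda_i^n\bigr).$$

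The steps of $\mathsf w$ are bounded by $K$. Their mean lies in $[0,CK^{1-\alpha}/n]$, and their second moment is at most $CK^{2-\alpha}/n$. Choose $K$ large and then $\theta$ small. The processes $\exp\{\theta(\pm2\mathsf w_k-\delta k/\lambda_i^n)\}$ are then supermartingales, so the supremum has an exponential tail.

Service completions have intensity at most $\mu_in$, and $n\varepsilon^2\le1$. Conditionally on $A$, the exponential martingale inequality on $[-k,k]$ therefore gives
$$\mathbb P\Bigl(\sup_{|t|\le k}\varepsilon|\mathsf M_i(t)-\mathsf M_i(0)|>x+\delta(k-1)\Bigm|A\Bigr)\le2e^{-\theta(x+\delta(k-1))/2+C\theta^2k}.$$
For small $\theta$ this is summable in $k$, and (3.3) follows.

**Step 2: the positive part.** The constants in this step do not depend on $\delta$ or $K$. The process
$$Y_i(t)=\frac{\ell_i}{\mu_i}+\int_0^\infty\mu_ie^{-\mu_is}\bigl(\xi_i(t)-\xi_i(t-s)\bigr)\,ds$$
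solves $dY_i=(\ell_i-\mu_iY_i)\,dt+d\xi_i$. With $y=\langle e,Y\rangle$, it follows that
$$|Y(t)|\le C(1+\Xi+\delta|t|),\qquad\int_s^ty\le-\beta(t-s)+C(1+\Xi+\delta|s|+\delta|t|). \tag{3.4}$$

Fix $t_0<t$, and let $G_i'=\mu_i(\hat Q_i-G_i)$ with $G_i(t_0)=(\hat X_i-Y_i)^+(t_0)$. Then $G\ge0$, and $\hat X\le Y+G$ by (3.2). By work conservation, $U=\sum_iG_i/\mu_i$ satisfies
$$U'=\langle e,\hat X\rangle^+-\langle e,G\rangle\le\bigl(y+\langle e,G\rangle\bigr)^+-\langle e,G\rangle\le y\vee(-\mu_*U).$$
The policy does not appear in the last expression.

Let $s$ be the supremum of the times in $[t_0,t]$ at which $y\le-\mu_*U$, with $s=t_0$ if there are none. Then $U(t)\le U(s)+\int_s^ty$, and
$$U(s)\le C(1+\Xi+\delta|s|)+C\|\hat X^+(t_0)\|_1\mathbf 1\{s=t_0\}.$$
Use (3.4) and $|s|\le|t|+(t-s)$, and choose $\delta$ small compared with $\beta$. We obtain
$$\|\hat X^+(t)\|_1\le C(1+\Xi+|t|)+C\bigl(\|\hat X^+(t_0)\|_1-c(t-t_0)\bigr)^+. \tag{3.5}$$
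By stationarity, $\hat X(t_0)/t_0\to0$ almost surely along some sequence $t_0\to-\infty$. The last term can therefore be dropped, and (3.3) gives the first bound in (3.1).

**Step 3: the negative part.** By (3.2),
$$\hat X_i^-\le|Y_i(0)|+\varepsilon\int_{-\infty}^0e^{\mu_is}\,dR_i(s)+\varepsilon\lambda_i^n\int_{-\infty}^0e^{\mu_is}J_i(s)\,ds .$$
By (3.5), the compensator and the predictable quadratic variation of the middle term are at most $C(1+\Xi)$. Thus the first two terms are bounded in conditional $L^2$.

The last term is at most
$$C\varepsilon n(\mathsf a_i\wedge1)+\sum_{j\ge1}\zeta_jE_j,\qquad \zeta_j=(\varepsilon T_{i,j}-K)^+,\quad E_j=e^{-\mu_i(T_{i,1}+\dots+T_{i,j-1})/\lambda_i^n}.$$
Here $\mathbb E\zeta_j+\mathbb E\zeta_j^p\le C/n$ and $\mathbb EE_j^p\le(1-c/n)^{j-1}$. Centering the $\zeta_j$ and applying the Burkholder and Minkowski inequalities gives
$$\Bigl\|\sum_j\zeta_jE_j\Bigr\|_{L^p}\le C\Bigl(\frac1n\sum_j\mathbb EE_j^p\Bigr)^{1/p}+\frac Cn\sum_j\|E_j\|_{L^p}\le C .$$
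This proves (3.1). Finally, (2.1) gives $\mathbb E(\varepsilon n(\mathsf a_i\wedge1))^p\le C\varepsilon^pn^{p+1-\alpha}\le C$. ∎

*Remark 1.* The proof allows the scheduler to know all future arrivals. It is unchanged if $\ell$ is replaced by a sequence $\ell^n\to\ell$, as in [2].

*Remark 2.* Every work-conserving policy of the form $Z=z(X)$ has a non-anticipative stationary regime. Indeed, start the system empty, with stationary arrivals. By (3.5), the laws of the Markov process $(X(t),\mathsf r(t))$ are tight. They have densities bounded by one with respect to the product of counting measure and the law of $\mathsf r$. Their time averages thus have a weak limit point in $L^1$, and this limit is invariant.

## 4 Uniform ergodic properties of the limiting SDE

Let $P^0_t$ be the semigroup of the Ornstein–Uhlenbeck process with drift $b_0$ and noise $L$.

**Lemma 1.** *Let $\mathcal W$ be one of $1$, $V_\theta$ and $(1+\|x^+\|_1)W_\theta$. If $|g|\le\mathcal W$, then $|P_t^0g|\le C\mathcal W$ and*
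$$|\nabla^kP_t^0g|\le Ce^{-\mu_*t}(t\wedge1)^{-k/\alpha}\,\mathcal W,\qquad k=1,2. \tag{4.1}$$
*If $g\in\mathcal H_\theta$, then (4.1) holds with $\mathcal W=W_\theta$.*

*Proof.* Split $L_1$ into its compensated jumps of size at most one and an independent remainder. The characteristic function of the first part is entire and decays rapidly along horizontal lines. Its density, with all derivatives, therefore decays faster than any exponential. The remainder is bounded above and lies in $L^p$. Hence the density $\mathsf p$ of $L_1$ has bounded derivatives, and $(1+|y|^p)W_\theta(y)|\nabla^k\mathsf p(y)|$ is integrable for all $k$ and $\theta$.

Now
$$P_t^0g(x)=\int g(e^{-Mt}x+m_t+\Sigma_ty)\,\mathsf p(y)\,dy,$$
where $m_t$ is bounded and $\Sigma_t$ is diagonal with entries comparable to $(t\wedge1)^{1/\alpha}$. Differentiate the density, and use $\mathcal W(e^{-Mt}x+y)\le C\mathcal W(x)\mathcal W(y)$. For $g\in\mathcal H_\theta$, use instead $\int\nabla^k\mathsf p=0$ and $|g(x+y)-g(x)|\le(1+|y|)W_\theta(x)W_\theta(y)$. ∎

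For $k\in\mathbb N\cup\{\infty\}$, let $u_k=(M-\Gamma)q_v\mathbf 1\{|x|\le k\}$ and $b_{v,k}=b_0+u_k$.

**Theorem 2.** *Assume $\beta>0$. Under every control $v$, equation (2.3) has a unique weak solution and a unique invariant probability measure $\pi_v$, which has a density. For all sufficiently small $\theta>0$, the transition probabilities satisfy*
$$\|P_t^v(x,\cdot)-\pi_v\|_{V_\theta}\le CV_\theta(x)e^{-ct},\qquad\pi_v(V_\theta)\le C .$$
*The same holds, uniformly in $k$, for the drifts $b_{v,k}$, whose invariant measures we denote by $\pi_{v,k}$.*

*Proof.* **Well-posedness.** We use the usual perturbation argument; compare [13]. For any weak solution, write $P_tg(x)=\mathbb E_xg(\mathsf X_t)$. Itô's formula for $P^0_{t-s}g(\mathsf X_s)$ gives
$$P_tg=P_t^0g+\int_0^tP_s\langle u_k,\nabla P_{t-s}^0g\rangle\,ds. \tag{4.2}$$
This holds first for smooth $g$, and then for bounded Borel $g$ by Lemma 1.

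Let $k<\infty$, and let $\mathcal R_\nu$, $\mathcal R_\nu^0$ be the resolvents. For large $\nu$, the operator $\mathcal T_\nu=\langle u_k,\nabla\mathcal R^0_\nu\,\cdot\,\rangle$ has norm less than one. So (4.2) gives
$$\mathcal R_\nu=\mathcal R_\nu^0(I-\mathcal T_\nu)^{-1}, \tag{4.3}$$
which implies uniqueness in law and the Markov property.

For existence, mollify $u_k$. The resulting laws are tight. By (4.2) and the boundedness of $\nabla\mathsf p$, their marginals at any $t>0$ are uniformly absolutely continuous. By the theorems of Egorov and Lusin, one can then pass to the limit in the martingale problem. The case $k=\infty$ follows by localization [7, Section 4.6], since the drift has linear growth. By (4.2), $P_t(x,\cdot)$ has a density.

**Drift inequality.** We use a one-sided version of the function in [1, 2]. Let $\psi$ be smooth and convex, with $\psi'=0$ on $(-\infty,-K]$, $\psi'=1$ on $[0,\infty)$ and $\psi''\le2/K$. Put $y=x-M^{-1}\ell-(\beta/m)e$, so that $\langle e,y\rangle=\langle e,x\rangle$. For $\Psi(x)=\sum_i\psi(y_i)/\mu_i$ we have
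$$\langle b_{v,k},\nabla\Psi\rangle\le-\frac\beta m\sum_i\psi'(y_i)-\sum_i\psi'(y_i)y_i+\langle e,y\rangle^+ .$$
Also $\sum_i\psi'(y_i)y_i\ge\langle e,y\rangle\vee(\|y^+\|_1-mK)$. So the right side is at most $-\beta/m$ if $\|y^+\|_1>mK$, and is bounded above otherwise.

Jumps of $L$ cannot increase $\Psi$, and $e^{-s}-1+s\le s\wedge s^2$ for $s\ge0$. Therefore
$$\mathfrak Ie^{\theta\Psi}\le C(\theta K^{1-\alpha}+\theta^\alpha)e^{\theta\Psi},$$
with $C$ independent of $K$ and $\theta$. Take $K$ large and $\theta$ small. The generator applied to $e^{\theta\Psi}$ is then at most $C-ce^{\theta\Psi}$. Applied to $(1+|x|^2)^{p/2}$, it is at most $C+C\|x^+\|_1^p-c|x|^p$. The sum $\mathcal V$ of these two functions is comparable to $V_\theta$, and we conclude that
$$P_t\mathcal V\le e^{-ct}\mathcal V+C_0(1-e^{-ct}),\qquad t\ge0. \tag{4.4}$$

**Overlap.** Fix $R$, and let $x_*=-(R+1)e$. By (4.1) and (4.2), for $|y-x_*|\le\delta\le1$ and $s\le1$,
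$$\|P_s(y,\cdot)-P^0_s(x_*,\cdot)\|_1\le C_Rs^{1-1/\alpha}+C\delta s^{-1/\alpha}.$$
Choose $s$ and then $\delta$ so that this is at most $1/2$.

Let $|x|\le R$. Consider the event that, during a short time $t$, each $L_i$ has exactly one jump below $-1/2$, that this jump is within $\delta/(4m)$ of $x_{*,i}-x_i$, and that the rest of $L$ stays within $\delta/4$ of zero. Its probability is bounded below uniformly in $x$. On this event the drift contributes $O(t)$, so $|\mathsf X_t-x_*|\le\delta$ if $t$ is small. It follows that
$$\|P_{t+s}(x,\cdot)-P_{t+s}(x',\cdot)\|_1\le2-c_R\qquad\text{for }|x|,|x'|\le R .$$

We now apply Harris' theorem in the following form, which is what the proof in [11] gives. Suppose that $P\mathcal V\le a\mathcal V+C_0(1-a)$ with $a<1$. Suppose also that $\|P(x,\cdot)-P(x',\cdot)\|_1\le2-c$ whenever $\mathcal V(x)+\mathcal V(x')\le3C_0$. Then $P$ has a unique invariant probability measure and is geometrically ergodic in the $\mathcal V$-norm, with constants depending only on $a$, $C_0$ and $c$. Together with (4.4), this proves the theorem. ∎

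**Lemma 2.** *Let $\theta$ be small, $h\in\mathcal H_\theta$ and $k<\infty$. There exists $f\in C^1$ satisfying*
$$\mathfrak If+\langle b_{v,k},\nabla f\rangle=\pi_{v,k}(h)-h \tag{4.5}$$
*in the sense of distributions, and such that, uniformly in $h$, $v$ and $k$,*
$$|\nabla f(x)|\le CW_{3\theta}(x),\qquad|\nabla f(x)-\nabla f(y)|\le CW_{3\theta}(x)|x-y|^{\alpha-1}\quad\text{for }|x-y|\le1. \tag{4.6}$$

*Proof.* Join $0$ to $-x^-$, and then $-x^-$ to $x$, by unit steps. This gives $|h(x)-h(0)|\le CV_\theta(x)$. Let $h_0=h-\pi_{v,k}(h)$ and $f=\int_0^\infty P_th_0\,dt$. By Theorem 2, $|f|+|h_0|\le CV_\theta$.

Identity (4.3) also holds on functions bounded by a multiple of $V_\theta$. Apply it to $f=\mathcal R_\nu(\nu f+h_0)$. We find that $f\in C^1$, that $|\nabla f|/V_\theta$ is bounded by a constant which may depend on $k$, and that
$$f=\mathcal R_\nu^0(\nu f+g),\qquad g=h_0+\langle u_k,\nabla f\rangle .$$
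This gives (4.5), as well as
$$f=P_t^0f+\int_0^tP_s^0g\,ds. \tag{4.7}$$

The function $u_k$ vanishes outside $\mathcal K_+=\{\langle e,x\rangle>0\}$. On $\mathcal K_+$ we have $|x|\le2\|x^+\|_1$, and hence $V_\theta\le CW_\theta$. Thus $\mathcal N=\sup_{\mathcal K_+}|\nabla f|/W_{2\theta}$ is finite. For $x\in\mathcal K_+$ and $t\le1$, (4.1) and (4.7) give
$$|\nabla f(x)|\le Ct^{-1/\alpha}W_\theta(x)+C\mathcal Nt^{1-1/\alpha}(1+\|x^+\|_1)W_{2\theta}(x).$$
Choose $t^{1-1/\alpha}=c/(1+\|x^+\|_1)$ with $c$ small. Then $\mathcal N\le C+\mathcal N/2$, so $g/C\in\mathcal H_{3\theta}$.

Letting $t\to\infty$ in the gradient of (4.7) gives $\nabla f=\int_0^\infty\nabla P_s^0g\,ds$. Now (4.6) follows from Lemma 1 and the bound $\int_0^1(s^{-1/\alpha}\wedge rs^{-2/\alpha})\,ds\le Cr^{\alpha-1}$. ∎

## 5 An approximate adjoint relation

In this section we assume (A1)–(A3) and fix a non-anticipative stationary regime. Decrease $\theta_0$ so that $\theta_0\le\mu_*$ and Theorem 2 holds for all $\theta\le\theta_0$. For the rest of the paper, set
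$$\theta=\tfrac13\theta_0(1-1/p),\qquad W=W_{3\theta}.$$
By (3.1) and Hölder's inequality,
$$\mathbb E\bigl[(1+|\hat X|+|B|)W(\hat X)\bigm|\mathcal G\bigr]\le C\Bigl(1+\varepsilon n\sum_i(\mathsf a_i\wedge1)\Bigr). \tag{5.1}$$

Let $\Pi_i$ be independent Poisson processes of rates $\lambda_i^n$, independent of everything else. The *free process* is $N(t)=\varepsilon(A(0,t]-\Pi(t))$. Its coordinates are independent. Write $\mathbb E_r$ for expectation given $\mathsf r(0)=r$, and define
$$S_tH(x,r)=\mathbb E_rH\bigl(x+N(t),\mathsf r(t)\bigr),\qquad D_jH(x,r)=\frac{H(x,r)-H(x-\varepsilon e_j,r)}{\varepsilon}.$$
The semigroup $S_t$ commutes with $D=(D_1,\dots,D_m)$. For $|H|\le C(1+|x|)W$, we have
$$\mathbb E\bigl[H(\hat X(t),\mathsf r(t))\bigm|\mathcal F_0\bigr]=S_tH(\hat X,\mathsf r)+\int_0^t\mathbb E\bigl[\langle B(s),DS_{t-s}H(\hat X(s),\mathsf r(s))\rangle\bigm|\mathcal F_0\bigr]\,ds. \tag{5.2}$$

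To see this, fix the arrivals, and let $U(s,x)$ be the mean over $\Pi$ of $H(x+\varepsilon A(s,t]-\varepsilon\Pi(t-s),\mathsf r(t))$. The process $U(s,\hat X(s))$ does not jump at arrivals. Between arrivals, $\partial_sU=\varepsilon\langle\lambda^n,DU\rangle$, while departures contribute the drift $-\varepsilon\langle MZ+\Gamma Q,DU\rangle$. The total drift is $\langle B,DU\rangle$. Finally, the mean of $U(s,\cdot)$ given $\mathcal F_s$ is $S_{t-s}H(\cdot,\mathsf r(s))$. Integrability follows from Theorem 1 and Lemma 3(a) below.

**Lemma 3.** *The following bounds hold uniformly in $r$.*

*(a) $\mathbb E_rW(N(t))\le Ce^{Ct}$. If $I\subset[0,t]$ is an interval of length at most $1/\lambda_i^n$, then the sum of $W(N_i(\tau)e_i)$ over the class $i$ arrival epochs $\tau\in I$ also has mean at most $Ce^{Ct}$.*

*(b) If $r_i\le t\le1$ and $\phi\ge0$ is nondecreasing, then*
$$\mathbb E_r\bigl[W(N(t))\phi(\mathsf r_i(t))\bigr]\le C\,\mathbb E\bigl[(1+T_i)\phi(T_i/\lambda_i^n)\bigr].$$

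*(c) If $|H|\le W$, $t\le1$ and $r_j\le t/2$, then $|D_jS_tH(x,r)|\le Ct^{-1/\alpha}W(x)$.*

*Proof.* By independence and the product form of $W$, we may consider a single class. We drop its index and write $\lambda$ for $\lambda_i^n$.

(a) We have $\mathbb Ee^{-sT}\le e^{-s+Cs^\alpha}$. Chernoff's bound with $s=3\varepsilon$ gives $\mathbb P_r(A(0,t]>\lambda t+j)\le Ce^{Ct-2\varepsilon j}$ for $j\ge0$. Also $\mathbb Ee^{\varepsilon(\lambda t-\Pi(t))}\le e^{Ct}$. These imply the first bound. For the second, condition at the left endpoint of $I$, and use that the number of arrivals in $I$ has a uniformly geometric tail.

(b) Let $\tau$ be the last arrival in $[0,t]$ and $T/\lambda$ the gap which follows it. Then $N(t)\le N(\tau)$ and $\mathsf r(t)\le T/\lambda$. If $k\le\lambda(t-\tau)<k+1$, then $T>k$. By (a), the expectation is at most $C\sum_{k\ge0}\mathbb E[\phi(T/\lambda);T>k]$.

(c) By conditioning at time $r$, we may assume that a fresh gap begins at time $0$. Let $\omega(t)$ be the distance in $\|\cdot\|_W$ between the laws of $(N(t)+\varepsilon,\mathsf r(t))$ and $(N(t),\mathsf r(t))$. We need $\omega(t)\le C(nt)^{-1/\alpha}$, and may assume $\lambda t\ge1$.

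By (a) and the Markov property, $\omega(t)\le C\omega(s)$ for $s\le t$. At time $u/\lambda$, the event that there have been $k$ arrivals, the last one at time $y/\lambda$, has probability $F^{*k}(dy)\,\mathbb P(T>u-y)$. Given this event, the law of the residual time depends only on $u-y$. Integrate over $u$, use $\mathbb ET=1$, and put $F^{*(-1)}=0$. We get
$$\lambda t\,\omega(t)\le C\sum_{k\ge0}\int_{[0,\lambda t]}e^{\varepsilon(k-y)^+}\bigl|F^{*k}-F^{*(k-1)}\bigr|(dy). \tag{5.3}$$
The terms with $k>2\lambda t$ are at most $Ce^{-ck}$ by Chernoff's bound. It suffices to bound each remaining term by $C(1+k)^{-1/\alpha}$.

By (A3), $F\ge\sum_{j\ge j_0}c\,2^{-\alpha j}\operatorname{Unif}[2^j,2^{j+1}]$. Sample independent variables $T^{(1)},\dots,T^{(k-1)}$ from $F$, and give the label $2^j$ to those drawn from the $j$th uniform component. Let $\mathsf L$ be the largest label, with $\mathsf L=1$ if there is none. For $x\ge2^{j_0}$ we have $\mathbb P(\mathsf L<x)\le e^{-c(k-1)x^{-\alpha}}$. Hence $\mathbb E\mathsf L^{-2}\le Ck^{-2/\alpha}$.

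Condition on the labels, on a further copy $T^{(k)}$, and on all summands except the first one with the largest label. Adding $T^{(k)}$ then shifts a uniform law of width $\mathsf L$. It changes the conditional law of the sum by at most $2(1+T^{(k)})/\mathsf L$ in total mass, and this bound also holds if there is no label. On the supports of both laws,
$$\varepsilon(k-y)\le2+\sum_{l<k}\bigl(\varepsilon-\varepsilon T^{(l)}\wedge1\bigr).$$
These summands are bounded, and their means and variances are $O(1/n)$. Since $k\le Cn$, their sum has bounded exponential moments. The Cauchy–Schwarz inequality now gives the required bound on the $k$th term of (5.3). ∎

For $\delta\in[\varepsilon,1]$, we write $z=\varepsilon/\delta$. We call a function $g$ *$\delta$-smooth* if $|\nabla^kg|\le C_k\delta^{-k}W$ for all $k\ge1$, and *$\delta$-regular* if this also holds for $k=0$. The $C_k$ are constants in the sense of Section 1.2. Splitting the jump integral at $\delta$, and using the monotonicity of $W$, shows that
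$$g\text{ is $\delta$-smooth}\quad\Longrightarrow\quad\delta^\alpha\mathfrak I_ig\text{ is $\delta$-regular}. \tag{5.4}$$
These definitions and (5.4) apply to $\delta<\varepsilon$ as well.

**Lemma 4.** *If $\delta\in[\varepsilon,1]$ and $g$ is $\delta$-smooth, then for all $t\ge0$,*
$$\bigl|S_tg(x,r)-\mathbb Eg(x+L_t)\bigr|\le Ce^{Ct/\delta^\alpha}W(x)\Bigl(z^\kappa+zn\sum_i(r_i\wedge t)\Bigr).$$

*Proof.* Replacing one coordinate at a time reduces the claim to a single class $i$. Put $\lambda=\lambda_i^n$ and $U(s,y)=\mathbb Eg(y+L_{t-s})$, so that $\partial_sU=-\mathfrak I_iU$. Below, error terms at a point $y$ carry an implicit factor $Ce^{Ct}W(y)$. By (5.4), each derivative of $U$ in $y$ costs $\delta^{-1}$, and each derivative in $s$ costs $\delta^{-\alpha}=nz^\alpha$.

Let $\Pi^1$ be a unit-rate Poisson process, and put $\zeta=1-\Pi^1(T)$. Since $\mathbb ET=1$, Taylor's formula gives
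$$\mathbb E\bigl[U(s,y+\varepsilon\zeta)-U(s,y)\bigr]=\mathbb E\bigl[U(s,y-\varepsilon T)-U(s,y)+\varepsilon T\,\partial_yU(s,y)\bigr]+O(z^2).$$
By (A3), $\int_0^\infty u^2\,|F_i(du)-c_iu^{-1-\alpha}du|<\infty$. The right side therefore equals $(n\lambda_i)^{-1}\mathfrak I_iU+O(z^2)$. As $\lambda=n\lambda_i(1+O(\varepsilon^{\alpha-1}))$, it also equals
$$\lambda^{-1}\mathfrak I_iU(s,y)+O(z^2+z^{2\alpha-1}). \tag{5.5}$$

Consider an arrival at time $s\le t$ which leaves the free process at $y$. Put $u=\lambda(t-s)$ and $T'=T\wedge u$. Up to the next arrival or time $t$, whichever is earlier, time advances by $T'/\lambda$ and the position changes by $\varepsilon\zeta'$, where $\zeta'=\mathbf 1\{T\le u\}-\Pi^1(T')$. We have
$$\mathbb E|\zeta-\zeta'|+\mathbb E(T-T')\le C(1+u)^{1-\alpha}.$$
The change in the time argument contributes
$$-\mathbb E\int_s^{s+T'/\lambda}\mathfrak I_iU(s',y+\varepsilon\zeta')\,ds'=-\frac{\mathbb ET'}{\lambda}\,\mathfrak I_iU(s,y)+O\Bigl(z^\alpha\,\mathbb E\bigl[T\bigl(1\wedge z(1+T)\bigr)\bigr]\Bigr).$$
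The last error is $O(z^{2\alpha-1})$. Adding (5.5), we find that the mean increment of $U$ over this step is
$$O\bigl(z^2+z^{2\alpha-1}+z(1+u)^{1-\alpha}\bigr).$$

The initial delay contributes $O(z+zn(r_i\wedge t))$. By Lemma 3(a), the remaining steps contribute in total at most
$$Ce^{Ct}W(x)\bigl[(1+nt)(z^2+z^{2\alpha-1})+z(1+nt)^{2-\alpha}\bigr].$$
Finally, $1+nt\le z^{-\alpha}(1+t/\delta^\alpha)$. The resulting powers of $z$ are $2-\alpha$, $\alpha-1$ and $(\alpha-1)^2$. ∎

At the lattice scale $z=1$, the bound in Lemma 4 is not small. The next lemma supplies the cancellation which compensates for this. For a function $w(r)\ge0$, define
$$[w]=\sup\bigl\{\mathbb E_r[W(N(t))\,w(\mathsf r(t))]:\ \max_ir_i\le t\le1\bigr\}.$$
Set
$$w_\delta(r)=1\wedge\Bigl(z^\kappa+zn\sum_i(r_i\wedge\delta^\alpha)\Bigr),\qquad \phi_t(r)=\mathbf 1\{\max_ir_i>t/4\}+(1+nt)^{1-\alpha}.$$
By Lemma 3(b) and (2.1),
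$$[w_\delta]+\mathbb Ew_\delta(\mathsf r)\le Cz^\kappa,\qquad[\phi_t]+\mathbb E\phi_t(\mathsf r)\le C(1+nt)^{1-\alpha}. \tag{5.6}$$

**Lemma 5.** *Let $\delta\in[\varepsilon,1]$. Suppose that $|D^kH_l(x,r)|\le\delta^{-k}w_\delta(r)W(x)$ for $l=1,2$ and $0\le k\le3$. Then $G=\delta^2D_j^2H_1+\varepsilon D_jH_2$ satisfies*
$$|\mathbb EG(\hat X,\mathsf r)|\le C\varepsilon^\kappa(\delta\vee z)^c .$$

*Proof.* We first show that if $|H|\le wW$ and $|DH|\le W/\delta$, then for $0<t\le1$,
$$\delta\,|DS_tH(x,r)|\le CW(x)\bigl([w]\,\delta t^{-1/\alpha}+\phi_t(r)\bigr). \tag{5.7}$$
If $\max_ir_i>t/4$, this follows from $DS_tH=S_tDH$. Otherwise, write $S_{t/2}H=H'+H''$, where $H'$ is the restriction to $\{\max_ir_i\le t/2\}$. Then $|H'|\le[w]W$, and Lemma 3(c) bounds $DS_{t/2}H'$. Also $\delta|DH''|\le CW\mathbf 1\{\max_ir_i>t/2\}$, and Lemma 3(b) bounds $S_{t/2}DH''$. This proves (5.7).

Now fix the window length
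$$t=\delta(\delta\vee z)^{(\alpha-1)/4}\in[\delta^\alpha,\delta].$$
Apply (5.7) to $H_2$. Apply it also, at time $t/2$, first to $H_1$ and then to $\delta D_jS_{t/2}H_1$. In the second application the weight is $C(z^\kappa\delta t^{-1/\alpha}+\phi_{t/2})$. Using (5.6) and $\delta t^{-1/\alpha}\le1$, we obtain
$$|S_tG|\le CW\bigl(z^\kappa\delta^2t^{-2/\alpha}+z^\kappa\varepsilon t^{-1/\alpha}+\phi_{t/2}\bigr). \tag{5.8}$$
Applied to $G$ itself, (5.7) gives
$$|DS_sG|\le CW\bigl(z^\kappa s^{-1/\alpha}+\delta^{-1}\phi_s\bigr). \tag{5.9}$$

By stationarity, we may evaluate $G$ at time $t$. Let $\Omega_0=\{\max_i\mathsf a_i(0)\le t\}$. By (2.1) and (3.1), its complement contributes at most $C(nt)^{1-\alpha}$.

On $\Omega_0$ we use (5.2), together with (5.8) and (5.9). On this event all ages during $[0,t]$ are at most $2t$. By (5.1), (2.1) and (5.6), the integral in (5.2) contributes at most
$$C\int_0^t\Bigl(z^\kappa s^{-1/\alpha}+\delta^{-1}(ns)^{1-\alpha}+\delta^{-1}\varepsilon(nt)^{2-\alpha}\Bigr)\,ds .$$
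Altogether,
$$|\mathbb EG|\le C\Bigl[z^\kappa\bigl(t^{1-1/\alpha}+\delta^2t^{-2/\alpha}+\varepsilon t^{-1/\alpha}\bigr)+(nt)^{1-\alpha}+\varepsilon(nt)^{2-\alpha}\Bigr].$$

Put $u=\delta\vee z$ and $a=(\alpha-1)/4$. By (2.2), $z^\kappa\delta^{1-1/\alpha}\le\varepsilon^\kappa$ and $(n\delta)^{1-\alpha}\le\varepsilon^\kappa z^{\alpha-1}$. The five terms are therefore at most $\varepsilon^\kappa$ times, respectively,
$$u^{a(1-1/\alpha)},\qquad u^{2a/\alpha},\qquad u^{1-a/\alpha},\qquad u^{(1-a)(\alpha-1)},\qquad u^{2-\alpha}.$$
All five exponents are positive. ∎

Define
$$\Lambda(\varphi)=\mathbb E\bigl[\mathfrak I\varphi(\hat X)+\langle B,\nabla\varphi(\hat X)\rangle\bigr].$$
Fix a smooth radial function $\eta$, supported in the unit ball, with $\int\eta=1$ and $\int|y|^2\eta=0$. Put $\eta_\delta=\delta^{-m}\eta(\cdot/\delta)$. Recall that a bar denotes the cell average.

**Theorem 3.** *Under the assumptions of this section, if $f$ satisfies (4.6), then*
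$$\bigl|\Lambda\bigl(\overline{f*\eta_{\delta_0}}\bigr)\bigr|\le C\varepsilon^\kappa\qquad\text{for all }\delta_0\in(0,1].$$

*Proof.* **Step 1: a resolvent identity.** Let $\delta\in[\varepsilon,1]$, and let $\varphi$ be $\delta$-smooth. Put $\nu=\nu_0\delta^{-\alpha}$ for a large constant $\nu_0$, and $g=\varphi-\nu^{-1}\mathfrak I\varphi$. Then $g$ is $\delta$-smooth, and
$$\varphi(x)=\int_0^\infty\nu e^{-\nu t}\,\mathbb Eg(x+L_t)\,dt .$$
Define
$$\Phi=\int_0^\infty\nu e^{-\nu t}S_tg\,dt,\qquad\mathcal E\varphi=\varphi-\Phi .$$
The linear operator $\mathcal E$ commutes with $D$. By Lemma 4,
$$|\mathcal E\varphi(x,r)|\le CW(x)\Bigl(z^\kappa+zn\sum_i(r_i\wedge\delta^\alpha)\Bigr). \tag{5.10}$$
If $\varphi$ is $\delta$-regular, Lemma 3(a) also gives $|\mathcal E\varphi|\le CW$. Since $\delta^kD^k\varphi$ is $\delta$-regular for $k\ge1$, it follows that
$$|D^k\mathcal E\varphi|\le C\delta^{-k}w_\delta W \tag{5.11}$$
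for $1\le k\le3$, and also for $k=0$ when $\varphi$ is $\delta$-regular.

Take expectations in (5.2), use stationarity, and integrate against $\nu e^{-\nu t}$. This gives $\nu\,\mathbb E(g-\Phi)=\mathbb E\langle B,D\Phi\rangle$. Since $\mathfrak I\varphi=\nu(\varphi-g)$, we have
$$\Lambda(\varphi)=\nu\,\mathbb E\,\mathcal E\varphi(\hat X,\mathsf r)+\mathbb E\bigl\langle B,\ \nabla\varphi-D\varphi+D\mathcal E\varphi\bigr\rangle .$$
The vector paired with $B$ is bounded by $C\delta^{-1}w_\delta W$. By (5.1), (5.6), (2.1) and $w_\delta\le1$,
$$\Lambda(\varphi)=\nu\,\mathbb E\,\mathcal E\varphi(\hat X,\mathsf r)+O(\delta^{-1}z^\kappa). \tag{5.12}$$

**Step 2: decomposition into scales.** Let $\chi$ be the smooth, compactly supported radial function with $\nabla\chi(y)=y\,\eta(y)$. The moment condition on $\eta$ gives $\int\chi=0$. Hence $\chi$ and its derivatives annihilate affine functions. By (4.6), the function $f_\delta=\delta^{-\alpha}f*\chi_\delta$ is $\delta$-regular. Since $-\partial_\delta(f*\eta_\delta)=\delta\,\Delta(f*\chi_\delta)$, we have
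$$f*\eta_{\delta_0}=f*\eta_1+\sum_j\int_{\delta_0}^1\delta^\alpha\,\bigl(\delta^2\partial_j^2f_\delta\bigr)\,\frac{d\delta}\delta. \tag{5.13}$$
The first term is $1$-smooth. By (5.10), (5.12), (2.1) and (3.1), it contributes $O(\varepsilon^\kappa)$.

For a function $g$, let $g^\flat(x)$ be its average over the face $\{y_j=x_j+\varepsilon/2\}$ of the cell of $x$. Then $\partial_j\bar g=D_jg^\flat$. Put $\varphi_\delta=\delta^2\partial_j^2\bar f_\delta$.

**Step 3: scales above the lattice.** For $\delta\ge\varepsilon$, write
$$\varphi_\delta=\delta^2D_j^2f_\delta^\flat+\varepsilon D_jf_\delta^\sharp,\qquad f_\delta^\sharp=\delta^2\varepsilon^{-1}(\partial_j-D_j)f_\delta^\flat .$$
Both $f_\delta^\flat$ and $f_\delta^\sharp$ are $\delta$-regular. By (5.11), Lemma 5 applies to a constant multiple of $\mathcal E\varphi_\delta$. Thus (5.12) yields
$$\delta^\alpha|\Lambda(\varphi_\delta)|\le C\varepsilon^\kappa\bigl((\delta\vee\varepsilon/\delta)^c+\delta^{\alpha-1-\kappa}\bigr).$$
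The integral of this bound against $d\delta/\delta$ over $[\varepsilon,1]$ is $O(\varepsilon^\kappa)$.

**Step 4: scales below the lattice.** For $\delta<\varepsilon$, we have $\delta^\alpha\mathfrak I\varphi_\delta=\delta D_jH$, where $H=\delta^{1+\alpha}(\mathfrak I\partial_jf_\delta)^\flat$. By (5.4), $|H|\le CW$. This implies $|D^kH|\le C\varepsilon^{-k}W$, so Lemma 5 applies at the scale $\varepsilon$, where $w_\varepsilon=1$. Bounding the drift term directly, we get
$$\delta^\alpha|\Lambda(\varphi_\delta)|\le C\bigl(\delta\varepsilon^{\kappa-1}+\delta^{\alpha-1}\bigr).$$
The integral against $d\delta/\delta$ over $(0,\varepsilon)$ is again $O(\varepsilon^\kappa)$. In view of (5.13), the proof is complete. ∎

## 6 The rate of the steady-state approximation

**Definition 2.** A stationary regime *matches* a control $v$ if
$$\bigl\|\mathbb E[\hat Q\mid\hat X]-\bar q_v(\hat X)\bigr\|_1\le2m\varepsilon\quad\text{on the event}\quad\bigl\{\|\hat X^+\|_1\le\tfrac12\varepsilon n\min_i\rho_i\bigr\}. \tag{6.1}$$

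Every stationary regime matches a control. Indeed, on the cell of each lattice point $x$ which has positive probability and satisfies $\langle e,x\rangle>0$, set
$$v=\frac{\mathbb E[\hat Q\mid\hat X=x]}{\langle e,x\rangle},$$
and set $v=e_1$ elsewhere. We call this the *induced control*. If $Z$ is a function of $X$, it simply records the fractions of the queue which the policy assigns to each class.

Conversely, every control $v$ is matched by a non-anticipative stationary regime. Rescale and round $\varepsilon^{-1}\bar q_v(\hat X)$ to a nonnegative integer vector $Q$ with sum $(\langle e,X\rangle-n)^+$. On the event in (6.1) we have $Q\le X$, so $Q$ is feasible. Elsewhere, use any static priority rule, and apply Remark 2. We call this the *rounded policy* of $v$. As a further example, a preemptive priority rule with class $m$ last matches the constant control $e_m$.

**Theorem 4.** *Assume (A1)–(A3), and let $\theta$ be as in Section 5. There is a constant $C$ such that, for all large $n$, every non-anticipative stationary regime and every control $v$ which it matches satisfy*
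$$d_\theta(\pi^n,\pi_v)\le Cn^{-\kappa/\alpha}.$$

*Proof.* Let $h\in\mathcal H_\theta$ and $k<\infty$, and take $f$ from Lemma 2. By (4.5),
$$\mathfrak I(f*\eta_\delta)=\bigl(\pi_{v,k}(h)-h-\langle b_{v,k},\nabla f\rangle\bigr)*\eta_\delta .$$
As $\delta\to0$, the right side converges almost everywhere and is dominated by $C(1+|x|)W$. Since $\tilde X$ has a density, Theorem 3 gives
$$\pi^n(h)-\pi_{v,k}(h)=\mathbb E\bigl\langle B-b_{v,k}(\tilde X),\nabla f(\tilde X)\bigr\rangle+O(\varepsilon^\kappa).$$

By Itô's formula and the moment bound in Theorem 2, the generator of (2.3) applied to $f*\eta_\delta$ has mean zero under $\pi_v$. The same passage to the limit yields
$$\pi_v(h)-\pi_{v,k}(h)=\pi_v\bigl(\langle b_v-b_{v,k},\nabla f\rangle\bigr).$$
As (4.6) is uniform in $k$, the terms involving $b_v-b_{v,k}$ vanish as $k\to\infty$.

It remains to bound $\mathbb E\langle B-b_v(\tilde X),\nabla f(\tilde X)\rangle$, where
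$$B-b_v(\tilde X)=M(\tilde X-\hat X)+(M-\Gamma)\bigl(\hat Q-q_v(\tilde X)\bigr).$$
By (4.6), replacing $\nabla f(\tilde X)$ with $\nabla f(\hat X)$ costs $O(\varepsilon^{\alpha-1})$. After this replacement, condition on $\hat X$. The event in (6.1) contributes $O(\varepsilon)$. By Theorem 1, its complement contributes $O(e^{-c\varepsilon n})$. ∎

For the lower bound, define
$$\varsigma_i=\int_0^\infty t^2\bigl(F_i(dt)-c_it^{-1-\alpha}dt\bigr)=2\int_0^\infty t\Bigl(\mathbb P(T_i>t)-\frac{c_i}\alpha t^{-\alpha}\Bigr)\,dt .$$
For Pareto and Lomax laws the last integrand is nonpositive and not identically zero, so $\varsigma_i<0$.

**Theorem 5.** *Under the assumptions of Theorem 4, suppose that one of the following holds:*

*(a) $\alpha\le(1+\sqrt5)/2$;*

*(b) $\alpha>(1+\sqrt5)/2$, and $\varsigma_i\ne0$ for some $i$.*

*Then, for all large $n$, every non-anticipative stationary regime and every control $v$ which it matches satisfy*
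$$d_\theta(\pi^n,\pi_v)\ge cn^{-\kappa/\alpha}.$$
*In case (a), the bound holds already for the Wasserstein-1 distance.*

*Proof.* (a) Here $\kappa=(\alpha-1)^2$. For a stationary solution of (2.3), the first coordinate at time $0$ is
$$\frac{\ell_1}{\mu_1}+\int_{-\infty}^0e^{\mu_1s}\,dL_{1}(s)+(\mu_1-\gamma_1)\int_{-\infty}^0e^{\mu_1s}q_{v,1}(\mathsf X_s)\,ds .$$
The first integral is a spectrally negative stable variable. By Theorem 2, the second is bounded in $L^2$ uniformly in $v$. Hence, for $y\ge C$,
$$\pi_v(x_1<-y)\ge cy^{-\alpha}-Cy^{-2}\ge\tfrac c2\,y^{-\alpha}.$$
The $1$-Lipschitz function $h(x)=(x_1+\varepsilon n\rho_1+\varepsilon)^-$ vanishes $\pi^n$-almost everywhere, because $X_1\ge0$. On the other hand, $\pi_v(h)\ge c(\varepsilon n)^{1-\alpha}=c\,\varepsilon^\kappa$.

(b) Here $\kappa=2-\alpha<(\alpha-1)^2$. We use an exponential test function of the type introduced in [5]. Let $\vartheta=\theta/(2\mu_i)$, define $s>0$ by $\mathbb Ee^{-sT_i}=e^{-\vartheta\varepsilon}$, and put
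$$H(x,r)=e^{\vartheta x_i-s\lambda_i^nr_i}.$$
The mean jump of $H$ at an arrival is zero. Therefore $S_tH=e^{\omega_nt}H$, where
$$\omega_n=\lambda_i^n\bigl(s-1+e^{-\vartheta\varepsilon}\bigr)=\lambda_i^n\,\mathbb E\bigl(e^{-sT_i}-1+sT_i\bigr).$$
By (5.2) and stationarity,
$$\mathbb E\bigl[\omega_nH(\hat X,\mathsf r)+B_iD_iH(\hat X,\mathsf r)\bigr]=0. \tag{6.2}$$

Let $a=c_i\int_0^\infty(e^{-t}-1+t)t^{-1-\alpha}dt$ and $\omega=\lambda_ia\vartheta^\alpha$, so that $\mathfrak Ie^{\vartheta x_i}=\omega e^{\vartheta x_i}$. By (A3) and dominated convergence,
$$\mathbb E\bigl(e^{-sT_i}-1+sT_i\bigr)=as^\alpha+\bigl(\tfrac12\varsigma_i+o(1)\bigr)s^2 .$$
In particular $s=\vartheta\varepsilon(1+O(\varepsilon^{\alpha-1}))$. Since $\alpha-1>2-\alpha$, we obtain
$$\omega_n=\omega+\bigl(\tfrac12\lambda_i\varsigma_i\vartheta^2+o(1)\bigr)\varepsilon^{2-\alpha}. \tag{6.3}$$

Now let $h(x)=e^{\vartheta x_i}(\omega+\vartheta b_{v,i}(x))$. This is the generator of (2.3) applied to $e^{\vartheta x_i}$, so $\pi_v(h)=0$. Also $|h|\le CW_\theta$. By (6.1) and Theorem 1,
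$$\pi^n(h)=\mathbb E\bigl[e^{\vartheta\hat X_i}(\omega+\vartheta B_i)\bigr]+O(\varepsilon).$$
We have $1-e^{-s\lambda_i^n\mathsf r_i}\le C(1\wedge\varepsilon n\mathsf r_i)$. By (5.1) and (2.1), replacing $e^{\vartheta\hat X_i}$ with $H(\hat X,\mathsf r)$ therefore costs $O(\varepsilon^{(\alpha-1)^2})$. As $D_iH=\vartheta H(1+O(\varepsilon))$, (6.2) gives
$$\pi^n(h)=(\omega-\omega_n)\,\mathbb EH(\hat X,\mathsf r)+O\bigl(\varepsilon^{(\alpha-1)^2}\bigr).$$
By Theorem 1 and (2.1), $\mathbb EH(\hat X,\mathsf r)\ge c$. The result follows from (6.3). ∎

Because Theorem 4 is uniform over policies, it can be optimized over them. Let $\mathsf c\colon\mathbb R^m\to\mathbb R_+$ be a convex cost of polynomial growth. Let $\varrho_n$ be the infimum of $\mathbb E\,\mathsf c(\hat Q)$ over all non-anticipative stationary regimes, and let $\varrho_*=\inf_v\pi_v(\mathsf c\circ q_v)$.

**Corollary 1.** *Assume (A1)–(A3). Then $|\varrho_n-\varrho_*|\le Cn^{-\kappa/\alpha}$, where $C$ may also depend on $\mathsf c$. For every control $v$, the stationary cost of its rounded policy is at most $\pi_v(\mathsf c\circ q_v)+Cn^{-\kappa/\alpha}$.*

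*Proof.* We have $|\mathsf c\circ q_v|\le CW_\theta$, and the local Lipschitz constant of $\mathsf c$ grows polynomially. For a regime with induced control $v$, Jensen's inequality and Theorem 4 give
$$\mathbb E\,\mathsf c(\hat Q)\ge\mathbb E\,\mathsf c\bigl(\mathbb E[\hat Q\mid\hat X]\bigr)\ge\pi^n(\mathsf c\circ q_v)-C\varepsilon\ge\varrho_*-C\varepsilon^\kappa .$$
For the rounded policy of any $v$, they give
$$\mathbb E\,\mathsf c(\hat Q)\le\mathbb E\,\mathsf c\bigl(\bar q_v(\hat X)\bigr)+C\varepsilon\le\pi^n(\mathsf c\circ q_v)+C\varepsilon\le\pi_v(\mathsf c\circ q_v)+C\varepsilon^\kappa .\qquad∎$$

## 7 Concluding remarks

With positive safety staffing and Pareto-like interarrival densities, the controlled spectrally negative SDE describes the steady state of the queue under every non-anticipative work-conserving policy. Under the conditions of Theorem 5, the order of the error in $d_\theta$ does not depend on the policy, however irregular the policy is.

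We have not determined the exact order when $\alpha$ exceeds the golden ratio and all $\varsigma_i$ vanish. Nor do we claim that the rate in Corollary 1 is sharp, since the lower bound in Theorem 5(a) comes from rare states with many idle servers, which carry no queueing cost. Systems with $\beta\le0$ which are stabilized by abandonment, and systems with non-exponential service times, are not covered here.
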